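# Trading Hyperplanes for Accuracy: Optimal Pruning of Multi-Hyperplane Machines on a Budget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Adaptive Multi-hyperplane Machine (AMM) of Wang, Djuric, Crammer and Vucetic learns a nonlinear classifier by adding and pruning hyperplanes (weights) during stochastic gradient descent. Its convergence theorem leaves an error floor, does not bound the model size, and compares the learner only with the optimum of a convex sub-problem. We determine the exact worst-case price of keeping at most $B$ weights. With regularization parameter $\lambda$, a deterministic pruning rule has floor $1/(2\lambda(B+1))$ on every data stream, and a randomized rule has floor $1/(8\lambda B)$. Both constants are optimal when $\lambda(B+1)\ge1$. The floor $1/(8\lambda B)$ can also be reached relative to the global optimum of the nonconvex objective. This takes time linear in the data size and exponential in the inverse accuracy, which is unavoidable under a standard complexity assumption. Up to logarithmic factors, no method of choosing $B$ weights does better even on two-class data.

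**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Multi-hyperplane machines, Weight pruning, Budgeted learning, Regret bounds

## 1. INTRODUCTION

A classifier trained on a long data stream is practical only if its size stays under control. The Multi-hyperplane Machine (MM) [1] gives each class several weights, and its memory and prediction time are proportional to their number. AMM [21] trains this model by Stochastic Gradient Descent (SGD), creates weights on demand, and periodically deletes small ones. The central guarantee is Theorem 3 of [21], which contains their Theorem 1 as the case without pruning.

That theorem leaves three issues open. First, it charges for pruning without showing that the model becomes small. Second, it does not say whether its error floor is necessary. Third, it fixes the assignment of examples to weights, so its benchmark can be far from the best MM.

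To our knowledge, later work has not resolved these issues. Growing AMM [9] analyzes a variant that also duplicates weights. Budgeted SGD [20] caps the number of support vectors of a kernel machine, with a bound in terms of the degradation observed during the run. Truncated gradient [12] encourages sparsity but imposes no cap. Offline trade-offs between accuracy and sparsity are known for linear predictors [17], and sketches can recover the large coordinates of a linear classifier from a stream [19].

We address the first two issues with pruning rules that never exceed a given budget and attain the smallest possible worst-case floor. The deterministic rule adapts the frequent-items algorithm of Misra and Gries [15], which has also been adapted to matrix sketching [13]. The randomized rule treats the model as a cache. It combines a potential argument in the style of Blackwell [5] with a rounding step from randomized paging [6].

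We address the third issue by enumerating the assignments of a small sample, an idea borrowed from clustering [2]. Lower bounds on both model size and running time complete the analysis.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\mathbf w_j$ | Column of $\mathbf W$; the index $j$ is a pair (class, number) |
| $\Vert\mathbf W\Vert$ | Frobenius norm |
| $B\ge1$ | Budget on the number of nonzero weights |
| $j_t=(y_t,z_t)$ | Index assigned to the $t$-th example |
| $P^*$, $P_B^*$ | Infimum of $P$ over all models, and over models within the budget |
| $L_T$, $(a)_+$ | $\ln T+1$, $\max(a,0)$ |

## 2. PRELIMINARIES

### 2.1 Multi-Hyperplane Machine

Examples $(\mathbf x,y)$ satisfy $\mathbf x\in\mathbb R^D$, $\|\mathbf x\|\le1$ and $y\in\{1,\dots,M\}$, with $M\ge2$. Following [21, Section 3.2], a *model* has infinitely many weights per class, of which finitely many are nonzero. The score of class $i$ is therefore $g(i,\mathbf x)=\max_z\mathbf w_{i,z}^T\mathbf x\ge0$. The objective on the $t$-th example is

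$$P^{(t)}(\mathbf W)=\frac\lambda2\|\mathbf W\|^2+\Big(1+\max_{i\ne y_t}g(i,\mathbf x_t)-g(y_t,\mathbf x_t)\Big)_+ .\tag{1}$$

Its average over a training set of $N$ examples is the nonconvex function $P(\mathbf W)$.

Given assignments $\mathbf z$, replacing $g(y_t,\mathbf x_t)$ by $\mathbf w_{j_t}^T\mathbf x_t$ gives convex upper bounds $P^{(t)}(\mathbf W|\mathbf z)$ and $P(\mathbf W|\mathbf z)$. They are tight when each example is assigned to the best weight of its class. The *rival* of an example is a highest-scoring weight among the other classes.

### 2.2 AMM Training and Pruning

A learner chooses $\mathbf W^{(t)}$ and then receives $(\mathbf x_t,y_t,z_t)$. Its average regret against a model $\mathbf U$ is

$$R_T(\mathbf U)=\frac1T\sum_{t=1}^T\Big(P^{(t)}(\mathbf W^{(t)}|\mathbf z)-P^{(t)}(\mathbf U|\mathbf z)\Big).$$

Every $k$ rounds, AMM deletes weights of joint norm at most $c/((t-1)\lambda)$. For the minimizer $\mathbf W^*$ of $P(\cdot|\mathbf z)$, Theorem 3 of [21] states that

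$$R_T(\mathbf W^*)\le\frac{(8+c)L_T}{\lambda T}+\frac{2(4+c)c}{k\lambda}.\tag{2}$$

We call the term that does not vanish with $T$ the *floor*.

This rule does not control the model size when (2) is informative. If $k\le4c^2$, the floor is at least $1/(2\lambda)$, a regret that the zero model already achieves. If $k>4c^2$, consider unit instances of one class with distinct assignments. Every round creates a weight of that class and each pruning step removes at most $4c^2$ of them, so the model grows linearly.

## 3. BUDGETED AMM

We first give the deterministic rule. We then lower its floor by randomization, and finally remove the fixed assignments. All proofs are collected in the Appendix.

### 3.1 Deterministic Pruning

Algorithm 1 changes AMM in two main ways. It updates the rival only when the update cannot lengthen it. When the budget is exceeded, it shortens all weights by the same amount.

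> **Algorithm 1: Deterministic Budgeted AMM**
>
> Start with $\mathbf V=\mathbf 0$. In round $t$:
> 1. Set $\mathbf W^{(t)}=\mathbf V/(\lambda t)$ and receive $(\mathbf x_t,y_t,z_t)$.
> 2. If the convex loss is positive, add $\mathbf x_t$ to $\mathbf v_{j_t}$. If, in addition, the rival's column $\mathbf v$ satisfies $\mathbf v^T\mathbf x_t\ge1/2$, subtract $\mathbf x_t$ from it.
> 3. If $B+1$ columns are nonzero, let $\delta_t$ be the smallest of their norms. Shorten each by $\delta_t$, keeping its direction.

**THEOREM 1.** *Algorithm 1 keeps at most $B$ nonzero weights. Consider any sequence of examples and assignments. Let $\alpha$ be the fraction of rounds with positive convex loss, and let $\tau_s$ be the fraction of rounds in which $j_t$ is not among the $s$ most frequent indexes. For every model $\mathbf U$ and every integer $0\le s\le B$,*

$$R_T(\mathbf U)\le\frac{L_T}{\lambda T}+\frac1\lambda\min\left\{\frac{\alpha^2}{2(B+1)},\ \frac{\alpha\tau_s}{B+1-s}\right\}.$$

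*In particular, the floor is at most $1/(2\lambda(B+1))$, and it is zero if the assignments use at most $B$ weights.*

For any $c>0$ and $k$, a budget with $B+1\ge k/(4c(4+c))$ gives a smaller bound than (2), together with a size guarantee. For the values $c=10$ and $k=10^4$ used in [21], 17 weights suffice. The term involving $\tau_s$ parallels the tail guarantee for frequent items [4].

The sequence may depend on the learner's models. The theorem therefore also covers the online variant in which $z_t$ is the currently best weight of class $y_t$.

### 3.2 Randomized Pruning

Algorithm 2 only deletes whole weights, and it gives each stored weight its own learning rate. Its decisions use two counters per index. The counter $o_j$ is the expected number of rounds in which weight $j$ was absent, and $h_j$ is the expected number of those rounds in which it was assigned. The following rounding lemma is a form of a standard fact about paging [6].

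**LEMMA 1.** *Let $A$ be a random set with $|A|\le B$ and $\Pr(j\in A)=\pi_j$. Let $\pi'_j\in[0,1]$ sum to at most $B$, with $\pi$ and $\pi'$ finitely supported. There is a random set $A'$, coupled with $A$, such that $|A'|\le B$, $\Pr(j\in A')=\pi'_j$ and $\mathbb E|A'\setminus A|\le3\|\pi'-\pi\|_1$.*

> **Algorithm 2: Randomized Budgeted AMM**
>
> Start with $A=\emptyset$ and $h_j=o_j=0$. Write $r_j=h_j/o_j$, with $0/0=0$. In round $t$:
> 1. Take the smallest $\theta\ge1/(8B)$ for which the numbers $\pi_j=(1-\theta/r_j)_+$ sum to at most $B$. Here $\pi_j=0$ if $r_j=0$.
> 2. Update $A$ by Lemma 1 so that $\Pr(j\in A)=\pi_j$. Delete weights that leave. A weight that enters starts with $\mathbf v_j=\mathbf 0$ and age $a_j=0$.
> 3. For $j\in A$, increase $a_j$ by one and set $\mathbf w_j^{(t)}=\mathbf v_j/(\lambda a_j)$. All other weights are zero.
> 4. Receive $(\mathbf x_t,y_t,z_t)$. If the convex loss is positive, add $\mathbf x_t$ to $\mathbf v_{j_t}$ provided $j_t\in A$, and subtract $\mathbf x_t$ from the rival's column provided its score is positive.
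> 5. Add $1-\pi_j$ to every $o_j$, and add $1-\pi_{j_t}$ to $h_{j_t}$.

**THEOREM 2.** *Algorithm 2 stores at most $B$ weights. For every sequence fixed in advance and every model $\mathbf U$,*

$$\mathbb E\,R_T(\mathbf U)\le\frac1{8\lambda B}+\frac{400B^2L_T^2}{\lambda T}.$$

Section 4 shows that even a model chosen offline can lose $1/(8\lambda B)$. Thus a single pass in arbitrary order adds nothing to the worst-case floor.

### 3.3 Reaching the Global Optimum

We now compare with $P^*$. Given $m$ examples and positive numbers $\omega_1,\dots,\omega_m$, put $\Omega_t=\sum_{s\le t}\omega_s$. Every string $\sigma\in\{0,\dots,B\}^m$ defines a *guided run* with $B$ columns, which start at zero:

- Example $t$ is assigned to column $\sigma_t$. A column takes the class of the first example sent to it.
- If $\sigma_t=0$, or the column belongs to another class, the example is assigned to a zero weight that is never updated.
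- The model is $\mathbf W^{(t)}=\mathbf V/(\lambda\Omega_t)$. The update is Step 4 of Algorithm 2, with $\omega_t\mathbf x_t$ added or subtracted in place of $\mathbf x_t$.

> **Algorithm 3: Global Budgeted AMM**
>
> Draw $m$ training examples independently and uniformly. Execute all guided runs with $\omega_t=t$. Return the iterate $\hat{\mathbf W}$ with the smallest value of $P$.

**THEOREM 3.** *Algorithm 3 takes time $O((B+1)^mNBD)$ and returns at most $B$ nonzero weights. For every training set,*

$$\mathbb E\,P(\hat{\mathbf W})\le P_B^*+\frac4{\lambda(m+1)}\qquad\text{and}\qquad P_B^*\le P^*+\frac1{8\lambda B}.$$

In particular, $\lceil1/(8\lambda\varepsilon)\rceil$ weights always suffice for accuracy $\varepsilon$, whatever $N$, $D$ and $M$ are. Treating guided runs as experts, in the manner of [3], gives an online statement of the same form as (2).

**COROLLARY 1.** *For each $T$ there is a randomized learner that predicts with at most $B$ nonzero weights and satisfies, for every sequence fixed in advance and every model $\mathbf U$,*

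$$\frac1T\sum_{t=1}^T\Big(\mathbb E\,P^{(t)}(\mathbf W^{(t)})-P^{(t)}(\mathbf U)\Big)\le\frac1{8\lambda B}+\frac{L_T+3\sqrt{\ln(B+1)}}{\lambda T^{1/3}}.$$

### 3.4 Implementation Details

In Algorithm 1, store each column as a scalar times a vector, together with its norm. Step 3 then changes only $O(B)$ scalars, and the cost of a round is dominated by the $B$ inner products needed for prediction.

The other methods need more resources. Algorithm 2 stores only $B$ vectors in $\mathbb R^D$, but it also keeps counters for the indexes seen so far and the distribution of $A$. The learner of Corollary 1 maintains exponentially many candidate models.

## 4. LOWER BOUNDS

**The constants.** Both floors are exact. Part (a) below uses the classical adversary for deterministic paging [18].

**THEOREM 4.** *Consider any learner whose models have at most $B$ nonzero weights, and any $T\ge1$.*

*(a) If the learner is deterministic and $\lambda(B+1)\ge1$, some sequence and some $\mathbf U$ give $R_T(\mathbf U)\ge1/(2\lambda(B+1))$.*

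*(b) If the learner is randomized and $2\lambda B\ge1$, some fixed sequence and some $\mathbf U$ give $\mathbb E\,R_T(\mathbf U)\ge1/(8\lambda B)$.*

*(c) If $2\lambda B\ge1$, some training set with $2B$ classes has $P_B^*=P^*+1/(8\lambda B)$.*

*Two classes suffice in (a) and (b).*

**Two classes with free assignments.** When there are few classes, one might hope to beat pruning by merging weights and reassigning examples. This can save at most logarithmic factors in the worst case.

**THEOREM 5.** *There is an absolute constant $c_0>0$ such that, for all $B$ and $\lambda$ with $1/B\le\lambda\le1/4$, some two-class training set of dimension $O(\ln B)$ satisfies*

$$P_B^*\ge P^*+\frac{c_0}{\lambda B\ln^4B}.$$

**Running time.** For fixed $B$, Algorithm 3 reaches $P_B^*+\varepsilon$ in time $2^{O(1/(\lambda\varepsilon))}ND$. The randomized Gap Exponential Time Hypothesis [8, 14], with the linear-size reductions of [16], implies the following statement.

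(H) There are constants $d_0$ and $\eta>0$ such that no randomized $2^{o(n)}$-time algorithm estimates the independence number of $n$-vertex graphs of degree at most $d_0$ to within $\eta n$ with probability $2/3$.

**PROPOSITION 1.** *Assume (H) and fix $B\ge d_0+2$. No algorithm running in time $2^{o(1/(\lambda\varepsilon))}\mathrm{poly}(N,D)$ achieves $\mathbb E\,P(\hat{\mathbf W})\le P_B^*+\varepsilon$ on all inputs.*

**Table 2: Comparison of guarantees**

| Method | Weights | Benchmark | Floor | Matching lower bound |
|---|---|---|---|---|
| AMM [21] | Unbounded | Fixed $\mathbf z$ | $2(4+c)c/(k\lambda)$ | None |
| Algorithm 1 | $\le B$ | Fixed $\mathbf z$ | $1/(2\lambda(B+1))$ | Theorem 4(a) |
| Algorithm 2 | $\le B$ | Fixed $\mathbf z$ | $1/(8\lambda B)$ | Theorem 4(b) |
| Algorithm 3 | $\le B$ | Global optimum | $1/(8\lambda B)$ | Theorem 4(c) |

## 5. CONCLUSIONS

When $\lambda(B+1)\ge1$, a budget of $B$ weights costs exactly $1/(8\lambda B)$ in the worst case, and exactly $1/(2\lambda(B+1))$ for deterministic online learners. The deterministic optimum is attained at the usual per-round cost of AMM. When $\lambda B$ is small, the worst-case bounds are uninformative and the data-dependent part of Theorem 1 is the relevant guarantee. We have not evaluated the rules experimentally, and we leave open whether the logarithms in Theorem 5 can be removed.

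## APPENDIX

**Common Steps for Theorems 1–3.** If the convex loss in round $t$ is zero, let $\mathbf G_t=\mathbf 0$. Otherwise, let $\mathbf G_t$ have $\mathbf x_t$ in column $j_t$, have $-\mathbf x_t$ in the rival's column if the rival is updated, and be zero elsewhere. Define

$$\gamma_t(\mathbf U)=\langle\mathbf G_t,\mathbf U\rangle-\frac\lambda2\|\mathbf U\|^2,$$

which is a sum of separate terms, one for each column.

Let $I_t$ indicate positive loss. Class scores are nonnegative, so $P^{(t)}(\mathbf U|\mathbf z)\ge I_t-\gamma_t(\mathbf U)$ for every model $\mathbf U$. At $\mathbf U=\mathbf W^{(t)}$, the slack $\epsilon_t$ in this inequality is the rival's score if $I_t=1$ and the rival is not updated, and is zero otherwise. Hence

$$P^{(t)}(\mathbf W^{(t)}|\mathbf z)-P^{(t)}(\mathbf U|\mathbf z)\le\gamma_t(\mathbf U)-\gamma_t(\mathbf W^{(t)})+\epsilon_t.\tag{3}$$

In Algorithm 2 and in guided runs, $\epsilon_t=0$.

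We also use the standard telescoping argument for strongly convex objectives [10, 11]. Suppose that $\mathbf V_0=\mathbf 0$, $\mathbf W^{(t)}=\mathbf V_{t-1}/(\lambda\Omega_t)$ and $\|\mathbf V_t\|\le\|\mathbf V_{t-1}+\omega_t\mathbf G_t\|$. Then

$$2\lambda\omega_t\gamma_t(\mathbf W^{(t)})=\frac{\|\mathbf V_{t-1}+\omega_t\mathbf G_t\|^2-\omega_t^2\|\mathbf G_t\|^2}{\Omega_t}-\frac{\Omega_t+\omega_t}{\Omega_t^2}\|\mathbf V_{t-1}\|^2 .$$

For $t\ge2$ we have $(\Omega_t+\omega_t)/\Omega_t^2\le1/\Omega_{t-1}$. Summing over $t\le n$, and bounding $\sum_t\omega_t\gamma_t(\mathbf U)$ by its maximum over $\mathbf U$, gives

$$\sum_{t=1}^n\omega_t\big(\gamma_t(\mathbf U)-\gamma_t(\mathbf W^{(t)})\big)\le\sum_{t=1}^n\frac{\omega_t^2\|\mathbf G_t\|^2}{2\lambda\Omega_t}+\frac{\|\sum_t\omega_t\mathbf G_t\|^2-\|\mathbf V_n\|^2}{2\lambda\Omega_n}.\tag{4}$$

The same argument applies to any subset of the columns. The last term vanishes if these columns receive all their updates and are never shortened.

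**Proof of Theorem 1.** Only column $j_t$ can become nonzero in Step 2, so Step 3 restores the budget.

If the rival is updated, then $\|\mathbf G_t\|^2\le2$ and $\epsilon_t=0$. Otherwise $\|\mathbf G_t\|^2\le1$ and $\epsilon_t\le1/(2\lambda t)$. Thus (3) and (4), with $\omega_t=1$, give

$$T R_T(\mathbf U)\le\frac{L_T}\lambda+\frac{\|\sum_t\mathbf G_t\|^2-\|\mathbf V_T\|^2}{2\lambda T}.\tag{5}$$

Let $\Delta$ be the sum of all $\delta_t$, let $\rho_j$ be the total length removed from column $j$ in Step 3, and let $n_j$ count the rounds with positive loss and $j_t=j$. Then

$$\rho_j\le\Delta,\qquad\sum_j\rho_j=(B+1)\Delta,\qquad\sum_jn_j=\alpha T.$$

A rival update does not lengthen a column, because $\mathbf v^T\mathbf x\ge1/2$ implies $\|\mathbf v-\mathbf x\|\le\|\mathbf v\|$. So the final columns satisfy $\|\mathbf v_j\|+\rho_j\le n_j$.

Column $j$ of $\sum_t\mathbf G_t$ is within distance $\rho_j$ of $\mathbf v_j$. The last numerator in (5) is therefore at most

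$$\sum_j\rho_j(2\|\mathbf v_j\|+\rho_j)\le\Delta\sum_j(2n_j-\rho_j)=\Delta\big(2\alpha T-(B+1)\Delta\big).$$

This is at most $\alpha^2T^2/(B+1)$, which proves the first bound. It is also at most $2\alpha T\Delta$. Since $\rho_j\le\min(\Delta,n_j)$, we have $(B+1)\Delta\le s\Delta+\tau_sT$, which proves the second. ∎

**Proof of Lemma 1.** Among the couplings in which $A'$ has marginals $\pi'$, choose one that minimizes

$$\mathbb E|A'\setminus A|+2\,\mathbb E(|A'|-B)_+ .$$

A minimizer exists by compactness. Consider the coupling that only deletes $j$ when $\pi'_j<\pi_j$ and only inserts $j$ when $\pi'_j>\pi_j$. Both expectations are then at most $\|\pi'-\pi\|_1$, so the minimum is at most $3\|\pi'-\pi\|_1$.

Suppose the minimizer has an outcome with $|A'|>B$. Since $\mathbb E|A'|\le B$, it has another with $|A'|<B$. Choose an element of the first set that is missing from the second, and transfer it on a small probability mass $\zeta$ of each outcome. The marginals are preserved. The first term rises by at most $\zeta$ and the second falls by $2\zeta$, a contradiction. ∎

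**Proof of Theorem 2.** The numbers $\pi_j,h_j,o_j$ depend only on the fixed sequence, so they are deterministic. Write $q_j=1-\pi_j$.

*Reduction to the counters.* Split the right side of (3) by columns. Consider a maximal interval during which $j\in A$. By (4), with the age as the time index, this interval contributes at most $L_T/(2\lambda)$.

When $j\notin A$, the weight is zero and is not an updated rival. That round contributes at most

$$\mathbb 1[j_t=j]\,\|\mathbf u_j\|-\frac\lambda2\|\mathbf u_j\|^2.\tag{6}$$

In expectation, such rounds contribute at most $h_j\|\mathbf u_j\|-\frac\lambda2o_j\|\mathbf u_j\|^2\le h_j^2/(2\lambda o_j)$ in total, using the final counter values. If $K$ is the total number of insertions, then

$$T\,\mathbb E R_T(\mathbf U)\le\frac{\Psi+L_T\,\mathbb EK}{2\lambda},\qquad\Psi=\sum_j\frac{h_j^2}{o_j}.\tag{7}$$

*Variation of $r$.* Primes denote values one round later, and $\chi_j=\mathbb 1[j_t=j]$. Since $0\le r_j\le1$, we always have $q_j\ge1/(8B)$. Thus $o'_j\ge t/(8B)$ in round $t$. Moreover,

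$$r'_j-r_j=q_j(\chi_j-r_j)/o'_j .$$

Only coordinate $j_t$ can increase, and it does so by at most $8B/t$. The coordinates start at zero and stay nonnegative, so their total decrease is at most their total increase. Hence

$$\sum_{t=1}^T\|r'-r\|_1\le16BL_T.\tag{8}$$

*The potential.* Expanding $h'_j=r_jo'_j+q_j(\chi_j-r_j)$ gives

$$\frac{(h'_j)^2}{o'_j}-\frac{h_j^2}{o_j}=q_j(2r_j\chi_j-r_j^2)+\frac{q_j^2(\chi_j-r_j)^2}{o'_j}.$$

The last term is at most $|r'_j-r_j|$. Because $q_jr_j\le\theta$, the first terms sum over $j$ to at most $2\theta-\sum_jq_jr_j^2$. We claim that this is at most $1/(4B)$.

The claim is immediate if $\theta=1/(8B)$. Otherwise $\sum_j\pi_j=B$. For $r_j>\theta$, the inequality $(r_j-2\theta)^2\ge0$ gives $q_jr_j^2=\theta r_j\ge4\theta^2\pi_j$. Therefore

$$2\theta-\sum_jq_jr_j^2\le2\theta-4B\theta^2\le\frac1{4B}.$$

Together with (8), this proves $\Psi\le T/(4B)+16BL_T$.

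*The insertions.* Write $\pi(r,\theta)$ for the vector in Step 1. Each coordinate is $8B$-Lipschitz in $r_j$. Thus $\tilde\pi=\pi(r',\theta)$ satisfies $\|\tilde\pi-\pi\|_1\le8B\|r'-r\|_1$.

Changing $\theta$ to $\theta'$ moves all coordinates in the same direction.

- If $\theta'>\theta$, then $\sum_j\tilde\pi_j\ge\sum_j\pi'_j=B\ge\sum_j\pi_j$.
- If $\theta'<\theta$, then $\sum_j\tilde\pi_j\le\sum_j\pi'_j\le B=\sum_j\pi_j$.

In both cases $\|\pi'-\tilde\pi\|_1\le\|\tilde\pi-\pi\|_1$, and so $\|\pi'-\pi\|_1\le16B\|r'-r\|_1$. Lemma 1 and (8) give $\mathbb EK\le768B^2L_T$. Substituting the bounds on $\Psi$ and $\mathbb EK$ into (7) completes the proof. ∎

**Proof of Theorem 3.** The iterate $\mathbf W^{(t)}$ depends only on the first $t-1$ symbols of $\sigma$. There are at most $(B+1)^m$ such prefixes, and evaluating one model takes time $O(NBD)$.

Fix a model $\mathbf U$ and assignments with $P(\mathbf U|\mathbf z)=P(\mathbf U)$. Let $p_j$ be the fraction of training examples assigned to $j$. Fix any set $A$ of at most $B$ indexes. Up to renaming columns, one guided run follows $\mathbf z$ inside $A$ and uses the symbol $0$ outside $A$.

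For this run, apply (4) to the columns in $A$. Their total contribution is at most $\sum_tt^2/(\lambda\Omega_t)\le2m/\lambda$. Apply (6) to the other columns. Its iterate $\mathbf W^{(t)}$ is independent of example $t$, so

$$\mathbb E\,P^{(t)}(\mathbf W^{(t)}|\mathbf z)=\mathbb E\,P(\mathbf W^{(t)}|\mathbf z)\ge\mathbb E\,P(\hat{\mathbf W}).$$

Take the $\omega_t$-weighted sum of (3), take expectations, and divide by $\Omega_m=m(m+1)/2$. This gives

$$\mathbb E\,P(\hat{\mathbf W})\le P(\mathbf U)+\frac4{\lambda(m+1)}+\sum_{j\notin A}\Big(p_j\|\mathbf u_j\|-\frac\lambda2\|\mathbf u_j\|^2\Big).\tag{9}$$

If $\mathbf U$ is within the budget, let $A$ be its support. The sum vanishes, which proves the first claim.

For general $\mathbf U$, let $A$ hold the $B$ largest frequencies, and let $\theta$ be the smallest of these. The sum in (9) is at most

$$\frac1{2\lambda}\sum_{j\notin A}p_j^2\le\frac{\theta(1-B\theta)}{2\lambda}\le\frac1{8\lambda B}.$$

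Since $P_B^*\le\mathbb E\,P(\hat{\mathbf W})$, letting $m\to\infty$ proves the second claim. ∎

**Proof of Corollary 1.** By Theorem 3, applied to the sequence as a training set, it suffices to prove the bound without its floor for models $\mathbf U$ within the budget.

Mark each round in advance, independently with probability $\rho=T^{-2/3}$, and let $m$ be the number of marks. The experts are the $(B+1)^m$ guided runs on the marked examples, with $\omega_t=1$. In every round, an expert proposes the model it would use on its next marked example.

By (3) and (4), the run that follows the assignments of $\mathbf U$ has total regret at most $L_T/\lambda$ on the marked rounds. Its model in round $t$ is independent of that round's mark. Its expected total regret on all rounds is therefore at most $L_T/(\lambda\rho)$. The same bound holds for (1), since the convex bound is tight at $\mathbf U$.

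Every proposed model has columns of norm at most $1/\lambda$ and satisfies $\|\mathbf W\|^2\le2/\lambda^2$. Its objective thus lies in $[1-1/\lambda,\,1+2/\lambda]$. For $n$ experts with losses in an interval of length $a$, randomized exponential weighting has expected total regret at most $a\sqrt{(T/2)\ln n}$ [7]. Since $\mathbb Em=\rho T$, this adds at most $(3T/\lambda)\sqrt{\rho\ln(B+1)}$. Divide the sum of the two bounds by $T$. ∎

**Proof of Theorem 4.** Take orthonormal instances $\mathbf e_1,\dots,\mathbf e_n$, where $\lambda n\ge1$. For (a) and (b), give $\mathbf e_i$ label 1 and assignment $i$. For (c), give it label $i$. Let $\mathbf U$ give example $i$ its own weight $\mathbf e_i/(\lambda n)$. The objective of $\mathbf U$ is $1-1/(2\lambda n)$ on every example.

For a model within the budget, let $\rho_i$ be the norm of the weight assigned to example $i$. In (c), let it be the largest norm in class $i$. At most $B$ of these numbers are nonzero, and the loss on example $i$ is at least $1-\rho_i$.

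For (a), take $n=B+1$ and always present an example with $\rho_i=0$. The learner pays at least 1 in every round.

For (b) and (c), take $n=2B$. The objective averaged over the examples is at least

$$1+\sum_i\Big(\frac\lambda2\rho_i^2-\frac{\rho_i}n\Big)\ge1-\frac B{2\lambda n^2}=1-\frac1{8\lambda B},$$

while $\mathbf U$ attains $1-1/(4\lambda B)$. With Theorem 3, this proves (c). On independent uniform examples, it also shows that the expected regret is at least $1/(8\lambda B)$. Some fixed sequence therefore satisfies (b). ∎

**Proof of Theorem 5.** Let $n=\lceil C_1B\ln^4B\rceil$ for a large absolute constant $C_1$, and put $d=\lceil8\ln(20n)\rceil$ and $p=1/10$. Let $\mu$ be uniform on the cube $\{\pm d^{-1/2}\}^d$, and let $\nu$ be the empirical distribution of $n$ cube points $\xi_1,\dots,\xi_n$, chosen below.

Class 1 has mass $p$ and distribution $\nu$. Class 2 has mass $1-p$ and distribution $\mu$. The instances are $(1,\xi)/\sqrt2$. After rescaling the weights, we may use the instances $(1,\xi)$ and the parameter $\bar\lambda=2\lambda\le1/2$.

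Write $\mathbf w_j=(\beta_j,\mathbf w'_j)$, and let $\mathbf W'$ collect the parts $\mathbf w'_j$. Let $g_1,g_2$ be the class scores and put $f=1+g_1-g_2$. Then

$$P(\mathbf W)=\frac{\bar\lambda}2\|\mathbf W\|^2+p\,\mathbb E_\nu(2-f)_++(1-p)\,\mathbb E_\mu f_+ .\tag{10}$$

Set $P_0=\bar\lambda/2+2p$.

*A good large model.* Give class 2 the weight $(1,\mathbf 0)$. Give class 1 the $n$ weights $r(-1/2,\xi_i)$, where $r=p/(5\bar\lambda n)\le1$. Then $0\le f\le r/2$, with $f=r/2$ at every $\xi_i$. Hoeffding's inequality gives $\mu(f>0)\le ne^{-d/8}\le p/2$. Hence

$$P^*\le P_0+\frac58\bar\lambda nr^2-\frac{pr}4=P_0-\frac{p^2}{40\bar\lambda n}.\tag{11}$$

*Choice of the points.* For $1\le b\le B$, let $\mathcal F_b$ consist of the subsets of the cube on which one maximum of affine functions exceeds another, with $b+2$ functions in total. Once the functions are split between the two maxima, such a set is determined by the signs of at most $2^d(b+2)^2$ linear forms in $(b+2)(d+1)$ coefficients. Any $a$ linear forms in $v$ variables have at most $(2a+1)^v$ sign patterns. Since $b\le2^d$, it follows that $\ln|\mathcal F_b|=O(bd^2)$.

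Draw the $\xi_i$ independently from $\mu$. For a fixed set $F$, we have $\mathbb E\,2^{n\nu(F)}\le e^{n\mu(F)}$, and so $\Pr[n\nu(F)>2n\mu(F)+s]\le2^{-s}$. By a union bound, there are points and an absolute constant $C$ such that

$$\nu(F)\le2\mu(F)+Cbd^2/n\qquad\text{for all }1\le b\le B,\ F\in\mathcal F_b.\tag{12}$$

*Comparing the two classes.* Fix a model within the budget and a level $\theta>0$. Replace every $\mathbf w'_j$ of norm at most $\theta/8$ by zero, and let $b_\theta$ be the number that remain. The resulting function $\tilde f$ satisfies $|\tilde f-f|\le\theta/4$, so

$$\{f>\theta\}\subseteq\{\tilde f>3\theta/4\}\subseteq\{f>\theta/2\}.$$

The constant functions in each class can be merged into one. Thus the middle set belongs to $\mathcal F_{b_\theta}$ if $b_\theta\ge1$, and is empty or the whole cube if $b_\theta=0$. In either case, $\nu(f>\theta)\le2\mu(f>\theta/2)+Cb_\theta d^2/n$.

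Integrate over $\theta$, using $\int_0^\infty b_\theta\,d\theta=8\sum_j\|\mathbf w'_j\|\le8\sqrt B\|\mathbf W'\|$. With $\kappa=8Cd^2$, we obtain

$$\mathbb E_\nu f_+\le4\,\mathbb E_\mu f_++\frac{\kappa\sqrt B}n\|\mathbf W'\|.\tag{13}$$

*The regularizer.* Partition the cube according to the class-2 weight that attains $g_2$. Let cell $j$ have mass $\mu_j$ and first moment $\mathbf s_j=\mathbb E_\mu[\xi\,\mathbb 1_{\text{cell }j}]$. The constant function and the coordinates of $\sqrt d\,\xi$ are orthonormal, so Bessel's inequality gives $\mu_j^2+d\|\mathbf s_j\|^2\le\mu_j$. Since $d\ge2$,

$$\begin{aligned}\mathbb E_\mu g_2&=\sum_j\big(\mu_j\beta_j+\mathbf s_j^T\mathbf w'_j\big)\le\sum_j\Big(\frac{\mu_j^2+\beta_j^2}2+\|\mathbf s_j\|^2+\frac{\|\mathbf w'_j\|^2}4\Big)\\&\le\frac12+\frac12\|\mathbf W\|^2-\frac14\|\mathbf W'\|^2 .\end{aligned}$$

Also $g_2\ge1-f_+$, because $g_1\ge0$. Therefore

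$$\frac12\|\mathbf W\|^2\ge\frac12-\mathbb E_\mu f_++\frac14\|\mathbf W'\|^2.\tag{14}$$

*Conclusion.* Substitute $(2-f)_+\ge2-f_+$, (13) and (14) into (10). The coefficient of $\mathbb E_\mu f_+$ is $1-5p-\bar\lambda\ge0$, so

$$P(\mathbf W)\ge P_0+\frac{\bar\lambda}4\|\mathbf W'\|^2-\frac{p\kappa\sqrt B}n\|\mathbf W'\|\ge P_0-\frac{p^2\kappa^2B}{\bar\lambda n^2}.$$

For $C_1$ large enough, $n\ge80\kappa^2B$. Comparing with (11) gives $P_B^*-P^*\ge p^2/(80\bar\lambda n)$, as required. ∎

**Proof of Proposition 1.** Take a graph with $n\ge1/\lambda$ vertices, edge set $E$, degree at most $d_0$ and independence number $a$. Use one coordinate for each vertex and each edge, and orient the edges arbitrarily.

For each vertex $v$, create an instance with entry 1 at $v$ and entries $\pm1$ at its edges, according to the orientation. Two such instances have inner product $-1$ if their vertices are adjacent, and $0$ otherwise. Add $n$ copies of the instance with entry $1/n$ at every vertex coordinate. Divide all $N=2n$ instances by $\sqrt{d_0+1}$ and give them label 1.

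Drop the positive part and the rival score in (1), and minimize over the weights for each assignment. This gives

$$P^*\ge1-\frac{Q}{2\lambda N^2(d_0+1)},\qquad Q=\max_{\text{partitions}}\ \sum_{\text{parts }J}\Big\|\sum_{i\in J}\tilde{\mathbf x}_i\Big\|^2,$$

where $\tilde{\mathbf x}_i$ are the unscaled instances.

By convexity, some best partition keeps the $n$ identical copies together. If their part contains the vertex set $I$, its value is $2n+2|E|+2|I|$ minus twice the number of edges inside parts. The size of $I$ minus the number of edges inside $I$ is at most $a$. Hence $Q=2(n+|E|+a)$, attained by a maximum independent set together with a proper $(d_0+1)$-coloring of the remaining vertices.

For this partition, use the weights $\sum_{i\in J}\mathbf x_i/(\lambda N)$. Every assigned score is at most $2/(\lambda N)\le1$, so the lower bound is attained with at most $d_0+2$ weights:

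$$P_B^*=P^*=1-\frac{n+|E|+a}{4\lambda n^2(d_0+1)}.$$

Take $\varepsilon=\eta/(12\lambda n(d_0+1))$. By Markov's inequality, $P(\hat{\mathbf W})$ determines $a$ to within $\eta n$ with probability at least $2/3$. Since $1/(\lambda\varepsilon)=\Theta(n)$, the stated running time would contradict (H). ∎
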